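\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\AA}{\mathrm{AA}}
\newcommand{\GA}{\mathrm{GA}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Loc}{\mathrm{Loc}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Arithmetic Fusion of Beliefs over General Hypothesis Spaces: Decay Rates and a Two-Agent Limit}
\author{Claude}
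\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-4em}

\begin{abstract}
Kayaalp, \.Inan, Telatar and Sayed found the rate at which arithmetic averaging of beliefs over a network rejects a false hypothesis, when there are finitely many hypotheses. We extend their theorem to arbitrary hypothesis spaces under a prior mass condition, and we remove the Dobrushin condition from their comparison with geometric averaging. For smooth parametric models, we determine the limiting shape of the beliefs and the exact limit law of the estimation error. The gap between the two rules then has a closed form on every primitive network. In particular, with doubly stochastic weights, $K$ independent and equally informed agents attain the precision of $K$ agents under geometric averaging, but that of only $2-1/K$ agents under arithmetic averaging.
\end{abstract}

\section{\textbf{Introduction}}

A group of agents can learn an unknown state without sharing raw measurements. Each agent keeps a probability distribution over the possible states, called its \emph{belief}. It revises this belief by Bayes' rule when a measurement arrives, and then merges it with the beliefs of others, either through a fusion center or over the links of a graph. The two standard ways of merging are arithmetic averaging (AA) and geometric averaging (GA).

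For finitely many hypotheses, Kayaalp \emph{et al.} \cite{KITS} compared the two rules by the speed at which false beliefs vanish. Their main theorem \cite[Thm.~3]{KITS} identifies the decay rate of AA through the Lyapunov exponent of a random matrix product. They also showed that GA is strictly faster unless all likelihood ratios coincide, provided that the Dobrushin coefficient of the network is below one, i.e., that any two agents have a common neighbor \cite[Thm.~4]{KITS}. They left open how far these results apply to the estimation of continuous variables.

Their proof begins at a time after which every agent puts mass at least $1-\epsilon$ on the true hypothesis. On a continuum no such time exists. Moreover, decay rates at fixed hypotheses do not by themselves say how accurate an estimate is. This work addresses both difficulties.

\subsection{Related Work}

\subsubsection{Social Learning}
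Learning with AA goes back to \cite{JMST,ZS}, and the link with Lyapunov exponents to \cite{JMT}. The rate of GA is derived in \cite{NOU,LJS}, and \cite{MBS} is a recent account of the field. Following \cite{KITS}, the work \cite{KIKTS} proved a central limit theorem for the log-belief on a fixed false hypothesis in federated architectures. The work \cite{ORC} gives consistency and rate bounds for a class of pooling rules that includes AA. These results concern finite hypothesis sets. It is argued in \cite{SCMS} that decay rates are poor measures of performance, since raising beliefs to a power changes them without changing any decision. The estimation errors computed here are not subject to this objection.

\subsubsection{Distributed Estimation}
For GA with a continuous parameter, concentration bounds appear in \cite{UON}. Consistency and Bernstein--von Mises theorems are proved in \cite{WU} for independent agents and symmetric weights. These analyses use the explicit product form of the GA belief, which AA lacks. Mean square errors after a single AA or GA step are compared in \cite{Li}. We know of no earlier rate or limit law for repeated AA on a continuous space.

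\subsection{Novelty and Contributions}
All results allow any primitive combination matrix and dependent agents.
\begin{itemize}
\item Theorem~\ref{thm:rate} extends \cite[Thm.~3]{KITS} to arbitrary measurable hypothesis spaces, through an approximation that is uniform over the hypotheses. The rate formula needs neither identifiability nor truth learning. This matters even in the finite case, where we show that truth learning can fail under the assumptions of \cite{KITS}.
\item Theorem~\ref{thm:gap} removes the Dobrushin condition from the equality criterion of \cite[Thm.~4]{KITS}, and gives the leading term of the gap near the truth.
\item Theorem~\ref{thm:bvm}, our principal result, shows that in smooth models the AA beliefs become Gaussian, and gives the limit law of their means. Corollary~\ref{cor:two} deduces the exact loss relative to GA. The precision of AA is less than twice the weighted average of the agents' Fisher informations, however many agents take part.
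\end{itemize}

\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean norm and $\one$ is the all-ones vector. Functions of vectors and inequalities between vectors are entrywise. The symbol $\preceq$ is the semidefinite order, $\mathsf N(m,\Sigma)$ is the Gaussian law or its density, and $\Rightarrow$ is convergence in law. Positive constants $c,C$ may change between lines. We write $X_i=\tO(i^{\beta})$ if $X_i=O(i^{\beta+\epsilon})$ almost surely (a.s.) for every $\epsilon>0$. A sequence is \emph{negligible} if it is a.s.\ $O(i^{-p})$ for every $p$.

\section{\textbf{Background and Problem Formulation}}

\subsection{Inference Problem}
The hypothesis space $\Theta$ is a measurable space with a $\sigma$-finite measure $d\theta$, and $\theta^\circ\in\Theta$ is the truth. Agent $k\in\{1,\dots,K\}$ has jointly measurable likelihoods $L_k(\xi|\theta)$. These are probability densities in $\xi$, positive on a support that does not depend on $\theta$. At time $i$ the agent observes $\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The vectors $\xi_i=(\xi_{1,i},\dots,\xi_{K,i})$ are i.i.d., but their components may be dependent. Let $\cF_i=\sigma(\xi_1,\dots,\xi_i)$ and
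\begin{equation}
r_{k,i}(\theta)\triangleq\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta^\circ)}.
\end{equation}
Thus $r_{k,i}>0$ and $\E r_{k,i}=1$, two properties that are also used in \cite{KITS}. Omitting the agent index, as in $r_i$, gives the vector over all agents. We write $r_k$ for a generic copy of $r_{k,i}$.

\subsection{Agent Topology}
Agent $k$ gives weight $a_{\ell k}$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector $\pi$ has sum one and smallest entry $\pi_{\min}>0$. A fusion center corresponds to $A=\pi\one^\T$. Put $P\triangleq A^\T$ and $Q\triangleq P-\one\pi^\T$, so that $Q^j=P^j-\one\pi^\T$ ($j\ge1$) decays geometrically. Fix $N\geq 1$ and $\alpha>0$ such that all entries of $P^N$ are at least $\alpha$.

\subsection{Diffusion Social Learning based on AA and GA}
Beliefs $\mu_{k,i}$ are probability densities on $\Theta$, and $\mu_{k,i}(\cU)$ denotes the mass of a set $\cU$. The priors $\mu_{k,0}$ are deterministic and finite-valued. The local update is
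\begin{equation}\label{eq:adapt}
\psi_{k,i}(\theta)=\frac{r_{k,i}(\theta)\mu_{k,i-1}(\theta)}{q_{k,i}},\qquad q_{k,i}\triangleq\int r_{k,i}(\theta)\mu_{k,i-1}(\theta)\,d\theta .
\end{equation}
Note that $q_{k,i}>0$ and $\E[q_{k,i}|\cF_{i-1}]=1$. The fusion step is one of
\begin{align}
\mu_{k,i}(\theta)&=\textstyle\sum_\ell a_{\ell k}\psi_{\ell,i}(\theta), &&\text{(AA-Diffusion)}\label{eq:AA}\\
\mu_{k,i}(\theta)&\propto\textstyle\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}}. &&\text{(GA-Diffusion)}
\end{align}
Unless stated otherwise, beliefs follow \eqref{eq:AA}. We define
\begin{equation}
w_i\triangleq\sum_k\pi_k\mu_{k,i},\qquad \bar r\triangleq\sum_k\pi_kr_k,\qquad
\rho^{(\GA)}(\theta)\triangleq\sum_k\pi_kD\big(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta)\big),
\end{equation}
where $D$ is the Kullback--Leibler divergence. The last quantity is the decay rate of GA known from the finite case \cite{NOU,LJS}.

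\section{\textbf{Existence of Asymptotic Decay Rates}}

Let $R_i(\theta)\triangleq\diag(r_i(\theta))$ and
\begin{equation}
Y_i(\theta)\triangleq PR_i(\theta)\cdots PR_1(\theta),\qquad Z_i(\theta)\triangleq\pi^\T Y_i(\theta)\one .
\end{equation}
The Furstenberg--Kesten theorem \cite{FK} states that $i^{-1}\log\|X_i\cdots X_1\|$ converges a.s.\ to a constant for i.i.d.\ matrices with $\E\log^+\|X_1\|<\infty$. Since $Z_i$ is comparable to $\|Y_i\|$, we may define
\begin{equation}\label{eq:gamma}
\rho^{(\AA)}(\theta)\triangleq-\lim_{i\to\infty}\frac1i\log Z_i(\theta).
\end{equation}
If $\rho^{(\GA)}(\theta)<\infty$, this limit is finite and also holds in the mean, because $|\log Z_i|\le\sum_{j\le i}\max_k|\log r_{k,j}|$. It is the constant $-\gamma(\theta)$ of \cite{KITS}. To show that it governs the beliefs, we need only a network version of Schwartz's condition \cite{Schwartz}.

\begin{assumption}[Prior mass]\label{as:prior}
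$w_0(\{\theta:\rho^{(\GA)}(\theta)<\epsilon\})>0$ for every $\epsilon>0$.
\end{assumption}

\begin{definition}[Detectable set]
A measurable set $\cU\subset\Theta$ is detectable if there is a bounded function $\phi$ of the joint observation, with values in some $\R^p$, such that $\E\phi=0$ and $\inf_{\theta\in\cU}|\E[\bar r(\theta)\phi]|>0$.
\end{definition}

For independent agents and a centered $\phi$ that depends only on $\xi_k$, we have $\E[\bar r(\theta)\phi]=\pi_k\int\phi\, L_k(\cdot|\theta)$. The complement of a weak neighborhood of the true marginals is then detectable.

\begin{theorem}[Decay rate of AA-diffusion on a general space]\label{thm:rate}
Under Assumption~\ref{as:prior}, the following hold.
\begin{itemize}
\item[(a)] There are random variables $\Delta_i=o(i)$ a.s.\ such that, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{eq:sandwich}
e^{-\Delta_i}\,Y_i(\theta)\mu_0(\theta)\le\mu_i(\theta)\le e^{\Delta_i}\,Y_i(\theta)\mu_0(\theta).
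\end{equation}
\item[(b)] If $w_0(\theta)>0$ and $\rho^{(\GA)}(\theta)<\infty$, then for every agent $k$, almost surely,
\begin{equation}
-\lim_{i\to\infty}\frac1i\log\mu_{k,i}(\theta)=\rho^{(\AA)}(\theta).
\end{equation}
This rate is positive whenever $\mathbb P(\bar r(\theta)\neq1)>0$.
\item[(c)] If $\cU$ is detectable, then $\limsup_i i^{-1}\log\mu_{k,i}(\cU)<0$ a.s.\ for every $k$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

For finite $\Theta$, Assumption~\ref{as:prior} holds as soon as one agent gives $\theta^\circ$ positive mass, so part (b) contains \cite[Thm.~3]{KITS}. For independent agents, $\bar r(\theta)=1$ a.s.\ forces every $r_k(\theta)=1$ a.s. The rate is then positive at each hypothesis that some agent can tell apart from $\theta^\circ$.

\noindent\textbf{Remark:} For dependent agents, identifiability is not enough. Take $K=2$, all weights $1/2$, $\Theta=\{-\frac12,0,\frac12\}$, $\theta^\circ=0$ and uniform priors. Let $L_k(\xi|\theta)=(1+\theta\xi)/2$ for $\xi=\pm1$, and let $\xi_{2,i}=-\xi_{1,i}$. The two intermediate beliefs are $(1\pm\theta\xi_{1,i})/3$, so the fused beliefs stay uniform forever. Both assumptions of \cite{KITS} hold here. Hence the truth-learning statement quoted as \cite[Thm.~1]{KITS}, on which the proof of \cite[Thm.~3]{KITS} relies, fails under arbitrary dependence. Theorem~\ref{thm:rate} shows that the rate formula is nevertheless valid. In this example the rate is zero.

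\section{\textbf{The Gap between AA and GA}}

Some results of this section concern smooth models, in the following sense.

\begin{assumption}[Smoothness]\label{as:smooth}
$\Theta$ is a Borel subset of $\R^d$, with Lebesgue measure, and contains a ball $\cB$ centered at $\theta^\circ$. On $\cB$, each $\log r_k$ is three times continuously differentiable. Its partial derivatives of orders one to three are bounded there by a function $F(\xi)$ with finite moments of all orders. The score $s_k\triangleq\nabla\log r_k(\theta^\circ)$ and the Hessian $H_k\triangleq\nabla^2\log r_k(\theta^\circ)$ satisfy
\begin{equation}\label{eq:regular}
\E|r_k(\theta^\circ+\delta)-1-\delta^\T s_k|=o(|\delta|),\qquad \E H_k=-\E[s_ks_k^\T].
\end{equation}
\end{assumption}

Condition \eqref{eq:regular} implies $\E s_k=0$. It follows by dominated convergence when $\E e^{cF}<\infty$ for some $c>0$, as in regular exponential families. With $\bar s\triangleq\sum_k\pi_ks_k$, define
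\begin{equation}
I\triangleq\sum_k\pi_k\E[s_ks_k^\T],\qquad J\triangleq\E[\bar s\bar s^\T],\qquad
\Gamma\triangleq I-J=\sum_k\pi_k\E[(s_k-\bar s)(s_k-\bar s)^\T].
\end{equation}
Thus $I$ is the average Fisher information, $J$ is the covariance of the average score, and $\Gamma\succeq0$ measures how much the scores differ. The identity matrix is written $\mathrm{Id}$.

\subsection{The Gap between the Decay Rates}

\begin{theorem}[Gap on every primitive network]\label{thm:gap}\leavevmode
\begin{itemize}
\item[(a)] If $\rho^{(\GA)}(\theta)<\infty$, then $\rho^{(\AA)}(\theta)\le\rho^{(\GA)}(\theta)$, with equality if and only if $r_k(\theta)=r_\ell(\theta)$ a.s.\ for all agents $k,\ell$.
\item[(b)] Under Assumption~\ref{as:smooth}, as $\delta\to0$,
\begin{equation}
\rho^{(\AA)}(\theta^\circ+\delta)=\tfrac12\delta^\T J\delta+O(|\delta|^3),\qquad
\rho^{(\GA)}(\theta^\circ+\delta)=\tfrac12\delta^\T I\delta+O(|\delta|^3).
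\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

The inequality in (a) is \cite[Prop.~1]{KITS}. The equality criterion now also covers networks with two disjoint neighborhoods, such as large rings and grids, where the bound of \cite[Thm.~4]{KITS} vanishes. By (b), the gap near the truth is $\frac12\delta^\T\Gamma\delta$ to leading order, and this term depends on $A$ only through $\pi$. The expansion of $\rho^{(\AA)}$ is a form of Tuljapurkar's small-noise approximation \cite{Tulja}. We include a short proof for our setting.

\subsection{The Gap between the Estimation Errors}

After $i$ steps, the beliefs live at distance about $i^{-1/2}$ from $\theta^\circ$. At that scale $i\rho^{(\AA)}$ is of order one and \eqref{eq:sandwich} is too coarse. The normalizers $q_{k,i}$ can no longer be ignored, and they turn out to change the limit law.

\begin{assumption}[Identifiability and priors]\label{as:ident}
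$J$ is nonsingular, and $\{\theta:|\theta-\theta^\circ|\ge\epsilon\}$ is detectable for each $\epsilon>0$. Each prior has a finite second moment, and is continuous and positive at $\theta^\circ$.
\end{assumption}

For independent agents, $J=\sum_k\pi_k^2\E[s_ks_k^\T]$ is nonsingular exactly when $I$ is, so no single agent has to identify $\theta^\circ$. Detectability holds if $\Theta$ is compact, each $\theta\mapsto L_k(\cdot|\theta)$ is continuous in $L^1$, and $\mathbb P(\bar r(\theta)\ne1)>0$ for $\theta\ne\theta^\circ$. To see this, use the centered signs of $\bar r(\theta)-1$ and a finite cover. It also holds on $\Theta=\R^d$ for independent linear Gaussian sensors that jointly identify $\theta$, by taking for $\phi$ the signs of the centered measurements.

\begin{theorem}[Limit shape and limit law]\label{thm:bvm}
Let Assumptions~\ref{as:smooth} and \ref{as:ident} hold. Denote by $m_{k,i}$ and $\Sigma_{k,i}$ the mean and covariance of $\mu_{k,i}$. The following hold for every agent $k$ as $i\to\infty$.
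\begin{itemize}
\item[(a)] Under AA, $\|\mu_{k,i}-\mathsf N(m_{k,i},(iJ)^{-1})\|_{L^1}\to0$ and $i\Sigma_{k,i}\to J^{-1}$ a.s., and
\begin{equation}\label{eq:cltAA}
\sqrt i\,\big(m^{(\AA)}_{k,i}-\theta^\circ\big)\Rightarrow\mathsf N\big(0,(2I-J)^{-1}\big).
\end{equation}
\item[(b)] Under GA, $\|\mu_{k,i}-\mathsf N(m_{k,i},(iI)^{-1})\|_{L^1}\to0$ and $i\Sigma_{k,i}\to I^{-1}$ a.s., and
\begin{equation}\label{eq:cltGA}
\sqrt i\,\big(m^{(\GA)}_{k,i}-\theta^\circ\big)\Rightarrow\mathsf N\big(0,I^{-1}JI^{-1}\big).
\end{equation}
\item[(c)] When both rules are run on the same data, almost surely,
\begin{equation}\label{eq:repair}
m^{(\GA)}_{k,i}=I^{-1}\bigg(Jm^{(\AA)}_{k,i}+\Gamma\,\frac1i\sum_{j=0}^{i-1}m^{(\AA)}_{k,j}\bigg)+o(i^{-1/2}).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bvm}.\end{proof}

Parts (a) and (c) are the new statements. Part (b) is a variant of results in \cite{WU}, included so that both rules are compared under the same assumptions. We call the inverse of the limiting covariance in \eqref{eq:cltAA} or \eqref{eq:cltGA} the \emph{precision} of the rule, and denote it by $\Lambda^{(\AA)}$ or $\Lambda^{(\GA)}$.

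\begin{corollary}[Exact gap and two-agent limit]\label{cor:two}
Under Assumptions~\ref{as:smooth} and \ref{as:ident},
\begin{equation}
\Lambda^{(\GA)}-\Lambda^{(\AA)}=\Gamma J^{-1}\Gamma\succeq0,\qquad I\preceq\Lambda^{(\AA)}\prec2I .
\end{equation}
The two precisions are equal if and only if all scores coincide a.s.
\end{corollary}
\begin{proof}
We have $IJ^{-1}I-(2I-J)=(I-J)J^{-1}(I-J)$ and $0\prec J\preceq I$. The difference vanishes exactly when $\Gamma=0$.
\end{proof}

\noindent\textbf{Remark:} The proof shows that the AA estimate moves like a stochastic approximation with gain $(iJ)^{-1}$, which is the covariance of the belief, while the mean score has slope $-I$. Mixing keeps the belief too wide, so the gain is too large and recent data weigh too much. From this point of view, \eqref{eq:cltAA} is the classical variance for a mismatched gain \cite{Fabian}, and \eqref{eq:repair} is a counterpart of iterate averaging \cite{PJ}.

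\subsection{A Special Case: Independent and Equally Informed Agents}
Let the agents be independent with the same Fisher information $I$, so that an isolated Bayesian agent has precision $I$. Then $J=|\pi|^2I$, and the precisions are $(2-|\pi|^2)I$ and $|\pi|^{-2}I$. Both are largest when $A$ is doubly stochastic, in which case
\begin{equation}
\Lambda^{(\AA)}=\Big(2-\frac1K\Big)I,\qquad\Lambda^{(\GA)}=KI .
\end{equation}
An AA network of any size and topology is therefore asymptotically less accurate than two such agents who share their data. By \eqref{eq:repair}, an agent can undo the loss without further communication. It suffices to give weight $1/K$ to its current mean and weight $1-1/K$ to the average of its past means.

\section{\textbf{Discussion}}
The rate formula for AA holds on any hypothesis space under a prior mass condition, and GA is strictly faster on any primitive network unless all likelihood ratios agree. In smooth models, the matrices $I$ and $J$ determine the rates near the truth, the shape of the beliefs and the estimation errors.

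Several questions remain. Our limits are taken with $A$, $K$ and $d$ fixed, and we do not quantify how long a large or poorly connected network takes to reach them. Theorem~\ref{thm:bvm} excludes singular $J$, which can occur when the scores of dependent agents cancel. For hypotheses far from the truth, Theorem~\ref{thm:gap} gives no closed-form bound on the gap. Filtering, the other setting proposed in \cite{KITS}, is not treated here.

\appendix

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Set $\Delta_n\triangleq\sum_{i\le n}\max_k|\log q_{k,i}|$. The first lemma combines Barron's bound for Bayesian prediction \cite{Barron} with the Perron-weighted log-beliefs of \cite{JMST}.

\begin{lemma}[Normalizers]\label{lem:norm}
Under Assumption~\ref{as:prior}, $\Delta_n=o(n)$ a.s. If $w_0(\{\rho^{(\GA)}<\epsilon\})\ge c\epsilon^p$ for some $c,p>0$ and all $\epsilon\in(0,1]$, then $\Delta_n=\tO(n^{1/2})$.
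\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1]$, let $\cV=\{\rho^{(\GA)}<\epsilon\}$, and let $\nu$ be $w_0$ conditioned on $\cV$. By the choice of $N$,
\[
\mu_{k,N}(\theta)\ge\alpha\,w_0(\theta)\prod_{j\le N}\min_\ell\frac{r_{\ell,j}(\theta)}{q_{\ell,j}} .
\]
Where $w_0>0$, concavity of the logarithm and $\pi^\T P=\pi^\T$ give, for $i>N$,
\[
\log w_i\ge\pi^\T\log\mu_i\ge\pi^\T\log\mu_{i-1}+\pi^\T\log r_i-\pi^\T\log q_i .
\]
By Jensen's inequality, $\int\log(w_n/w_0)\,d\nu\le-\log w_0(\cV)$. Together, these relations yield
\begin{equation}\label{eq:regret}
-\sum_{i=N+1}^n\pi^\T\log q_i\le\log\frac1{\alpha w_0(\cV)}+X+\sum_{i=N+1}^n\int(-\pi^\T\log r_i)\,d\nu,
\end{equation}
where $X\triangleq\sum_{j\le N}\sum_\ell\big(q_{\ell,j}+\int|\log r_{\ell,j}|\,d\nu\big)$. On $\cV$ we have $\E|\log r_\ell|\le2-\E\log r_\ell\le2+1/\pi_{\min}$. Hence $\E X\le C$ uniformly in $\epsilon$. The terms of the last sum in \eqref{eq:regret} are i.i.d.\ and integrable, with mean at most $\epsilon$.

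Let $\chi(u)\triangleq u-1-\log u\ge0$ and $\Psi_n\triangleq\sum_{i=N+1}^n\sum_k\pi_k\chi(\sqrt{q_{k,i}})$. Since $\E[\sqrt{q_{k,i}}|\cF_{i-1}]\le1$,
\[
\Psi_n\le-\frac12\sum_{i=N+1}^n\pi^\T\log q_i+M_n,\qquad
M_n\triangleq\sum_{i=N+1}^n\pi^\T\big(\sqrt{q_i}-\E[\sqrt{q_i}\,|\cF_{i-1}]\big).
\]
The martingale $M_n$ has increments of variance at most one, so $M_n=o(n)$ a.s. By \eqref{eq:regret} and the strong law, $\limsup\Psi_n/n\le\epsilon/2$. As $\epsilon$ is arbitrary, $\Psi_n=o(n)$ a.s.

Under the polynomial bound, take expectations with $\epsilon=1/n$ to get $\E\Psi_n=O(\log n)$. Markov's inequality and the Borel--Cantelli lemma give $\Psi_{2^j}\le j^3$ eventually. Since $\Psi_n$ is nondecreasing, $\Psi_n=\tO(1)$.

Finally, $|\log u|\le\chi(u)+\sqrt{2\chi(u)}$, because $\chi(u)\ge\frac12\log^2u$ for $u\ge1$ and $\chi(u)\ge\frac12(1-u)^2$ for $u\le1$. The Cauchy--Schwarz inequality gives $\Delta_n\le\Delta_N+C(\Psi_n+\sqrt{n\Psi_n})$, which proves both claims.
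\end{proof}

The second lemma adapts the testing argument of \cite{Schwartz} to the matrix product.

\begin{lemma}[Tests]\label{lem:test}
Let $\phi$ be a bounded, centered, $\R^p$-valued function of the joint observation. There are $c,C>0$, depending only on $A$ and $\phi$, with the following property. If $|\E[\bar r(\theta)\phi]|\ge t>0$ on a measurable set $\cU$, and $\nu$ is a finite measure on $\Theta$, then for all $n$,
\[
\mathbb P\Big(\int_\cU Z_n\,d\nu>\nu(\cU)e^{-cnt^2}\Big)\le Ce^{-cnt^2}.
\]
\end{lemma}
\begin{proof}
Split $\cU$ into $2p$ parts according to the coordinate of $\E[\bar r(\theta)\phi]$ of largest modulus and its sign, and rescale. We may thus assume that $\phi$ is scalar, $|\phi|\le1$, and $\E[\bar r(\theta)\phi]\ge t$ on $\cU$, with $t\le1$.

Fix $\theta\in\cU$ and let $f_k=\E[r_k(\theta)\phi]\in[-1,1]$, so that $\pi^\T f\ge t$. The vector $h=-\sum_{j\ge0}(P^j-\one\pi^\T)f$ satisfies $Ph-f=h-(\pi^\T f)\one$. Its entries are bounded in modulus by some $C_1\ge1$ that depends only on $A$. For $0<\tau\le1/(2C_1)$, the entries of $v=\one+\tau h$ lie in $[\frac12,\frac32]$. With $G=\diag(\E[r_k(\theta)e^{-\tau\phi}])$,
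\begin{align*}
[GPv]_k&\le(1-\tau f_k+\tau^2)(1+\tau[Ph]_k)\\
&=v_k-\tau\pi^\T f+O(\tau^2)\le(1-\tau t+C_2\tau^2)v_k,
\end{align*}
where $C_2\ge C_1$ depends only on $A$. Choose $\tau=t/(4C_2)$. By independence over time,
\[
\E\Big[Z_n(\theta)e^{-\tau\sum_{i\le n}\phi(\xi_i)}\Big]=\pi^\T(PG)^n\one=\pi^\T(GP)^n\one\le3e^{-3n\tau t/4}.
\]
The event $\mathcal E=\{\sum_{i\le n}\phi(\xi_i)\le nt/2\}$ therefore satisfies $\E[Z_n(\theta);\mathcal E]\le3e^{-n\tau t/4}$. By Hoeffding's inequality, its complement has probability at most $e^{-nt^2/8}$. Integrating over $\cU$ and applying Markov's inequality gives the claim with $c=1/(32C_2)$.
\end{proof}

We now prove the theorem. By \eqref{eq:adapt} and \eqref{eq:AA}, $\mu_i=P\diag(q_i)^{-1}R_i\mu_{i-1}$. All factors are nonnegative, so \eqref{eq:sandwich} follows by induction. Lemma~\ref{lem:norm} completes (a).

For (b), the entries of a product of $N$ consecutive factors $PR_j$ lie between $\alpha\prod_j\min_kr_{k,j}$ and $\prod_j\max_kr_{k,j}$. Apply this to the first and last $N$ factors of $Y_n$, for $n>2N$. The ratio of any two entries of $Y_n$ is then at most
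\[
\alpha^{-2}\exp\Big(2\sum_{j\le N\text{ or }n-N<j\le n}\max_k|\log r_{k,j}|\Big).
\]
This is $e^{o(n)}$ a.s., since there are $2N$ summands, drawn from an integrable i.i.d.\ sequence. Hence $[Y_n\mu_0]_k=Z_ne^{o(n)}$, and the limit follows from (a) and \eqref{eq:gamma}. If $\mathbb P(\bar r(\theta)\ne1)>0$, let $\phi$ be the centered sign of $\bar r(\theta)-1$, so that $\E[\bar r(\theta)\phi]=\E|\bar r(\theta)-1|>0$. Lemma~\ref{lem:test}, with $\nu$ the point mass at $\theta$, gives $\rho^{(\AA)}(\theta)>0$.

For (c), relation \eqref{eq:sandwich} implies
\begin{equation}\label{eq:dominate}
\pi_{\min}\,\mu_{k,n}\le w_n\le\pi_{\min}^{-1}e^{\Delta_n}Z_nw_0 .
\end{equation}
It remains to apply Lemma~\ref{lem:test} with $\nu=w_0$, and the Borel--Cantelli lemma. \hfill$\blacksquare$

\subsection{Expansion of One Fusion Step}
For $z\in\R^K$ let $\osc(z)=\max_kz_k-\min_kz_k$. We write $\Var_\pi$ and $\Cov_\pi$ for the variance and covariance of the entries of vectors under the weights $\pi$.

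\begin{lemma}\label{lem:step}
Suppose that $x_i,y_i\in\R^K$ satisfy $e^{x_i}=Pe^{x_{i-1}+y_i}$, and put $\sigma_i=\osc(x_{i-1})+\osc(y_i)$. Then
\begin{align}
\log\frac{\pi^\T e^{x_i}}{\pi^\T e^{x_{i-1}}}&=\pi^\T y_i+\Cov_\pi(x_{i-1},y_i)+\tfrac12\Var_\pi(y_i)+O(\sigma_i^3),\label{eq:second}\\
x_i&=P(x_{i-1}+y_i)+O(\sigma_i^2),\label{eq:first}\\
\osc(x_i)&\le C\lambda^i\osc(x_0)+C\sum_{j=1}^i\lambda^{i-j}\osc(y_j),\label{eq:osc}
\end{align}
where $\lambda\in(0,1)$ and all constants depend only on $A$.
\end{lemma}
\begin{proof}
For a probability vector $p$, the second and third derivatives of $t\mapsto\log p^\T e^{tz}$ are central moments of $z$ under a tilted law. They are bounded by $\osc(z)^2$ and $\osc(z)^3$. A first-order Taylor expansion for each row of $P$ gives \eqref{eq:first}. Since $\pi^\T e^{x_i}=\pi^\T e^{x_{i-1}+y_i}$, subtracting the second-order expansions for $z=x_{i-1}+y_i$ and $z=x_{i-1}$, with $p=\pi$, gives \eqref{eq:second}.

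By Birkhoff's theorem \cite{Birkhoff}, a matrix with positive entries strictly contracts Hilbert's projective metric. As $P^N\one=\one$, this gives $\lambda_0<1$ with $\osc(\log P^Ne^z)\le\lambda_0\osc(z)$ for all $z$. Bounding each $y_j$ by its extreme entries, we get
\[
\osc(x_i)\le\lambda_0\osc(x_{i-N})+\sum_{j=i-N+1}^i\osc(y_j).
\]
Iterating this, and using $\osc(x_i)\le\sigma_i$ for the fewer than $N$ steps left over, proves \eqref{eq:osc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
(a) For a matrix $Y$ with positive entries, let $g(Y)=\inf_{v>0}\{\pi^\T\log(Yv)-\pi^\T\log v\}$. The infimum is attained: we may normalize $\max_kv_k=1$, and the objective then diverges as $\min_kv_k\to0$. Let $X_{2N+1},X_{2N},\dots,X_1$, in this order, be a stationary Markov chain with transition matrix $P$. With the data held fixed,
\[
[Y_{2N}v]_k=\E_X\Big[v_{X_1}\prod_{j=1}^{2N}r_{X_j,j}\,\Big|\,X_{2N+1}=k\Big].
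\]
Jensen's inequality shows that $\Xi\triangleq g(Y_{2N})-\sum_{j\le2N}\pi^\T\log r_j\ge0$. Taking $v=\one$ shows that $\Xi$ is integrable. Now $\log Z_n\ge\pi^\T\log(Y_n\one)$, and each further block of $2N$ factors adds at least $g$ of that block to the right-hand side. By the strong law,
\[
\rho^{(\GA)}-\rho^{(\AA)}\ge\frac{\E\,\Xi}{2N}\ge0 .
\]
If the rates are equal, then $\Xi=0$ a.s., so Jensen's inequality is tight at the minimizing $v$. Any two paths of positive probability with the same endpoints then carry the same product $\prod_jr_{X_j,j}$. Given $k$ and $\ell$, positivity of $P^N$ provides two such deterministic paths $(k_j)$ and $(\ell_j)$ with $k_{N+1}=k$ and $\ell_{N+1}=\ell$. Thus
\[
\sum_{j\le 2N}\log\frac{r_{k_j,j}}{r_{\ell_j,j}}=0\quad\text{a.s.}
\]
The summands are independent, so each is a.s.\ constant. In particular $r_k/r_\ell$ is constant, and $\E r_k=\E r_\ell=1$ gives $r_k=r_\ell$. Conversely, if all ratios coincide, then $Z_n=\prod_{j\le n}r_{1,j}$ and the rates are equal.

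(b) Let $\theta=\theta^\circ+\delta\in\cB$. The expansion of $\rho^{(\GA)}$ follows from Taylor's theorem and \eqref{eq:regular}. Apply Lemma~\ref{lem:step} to $x_i=\log(Y_i\one)$, $x_0=0$ and $y_i=\log r_i$. Since $|y_i|\le CF(\xi_i)|\delta|$, \eqref{eq:osc} and Minkowski's inequality give $\E\sigma_i^3=O(|\delta|^3)$ uniformly in $i$. The vector $y_i$ is independent of $x_{i-1}$ and has mean $O(|\delta|^2)$, so $\E\Cov_\pi(x_{i-1},y_i)=O(|\delta|^3)$. Also, $\E\Var_\pi(y_i)=\delta^\T\Gamma\delta+O(|\delta|^3)$. Taking expectations in \eqref{eq:second} and averaging over $i$ yields
\[
-\rho^{(\AA)}=-\rho^{(\GA)}+\tfrac12\delta^\T\Gamma\delta+O(|\delta|^3).
\]
Since $I-\Gamma=J$, this is the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bvm}}\label{app:bvm}
The assumptions and conclusions are preserved by invertible affine changes of parameter. We may therefore take $\theta^\circ=0$, $J=\mathrm{Id}$ and $\Gamma$ diagonal. Second moments of the beliefs are a.s.\ finite, by \eqref{eq:dominate} and $\E Z_n=1$. Define
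\begin{equation}\label{eq:center}
b_i\triangleq\int\theta\,w_i(\theta)\,d\theta,\quad S_n\triangleq\sum_{i=1}^n\bar s_i,\quad T_n\triangleq\sum_{i=0}^{n-1}b_i,\quad \hat\theta_n\triangleq\frac{S_n-\Gamma T_n}{n}.
\end{equation}
For $a\in(0,\frac12)$, let $\cB_n=\{|\theta|\le n^{-a}\}$, and consider the property
\[
\Loc(a):\qquad\int_{\Theta\setminus\cB_n}(1+|\theta|^2)\,w_n(\theta)\,d\theta\quad\text{is negligible.}
\]
It implies the same bound for each $\mu_{k,n}$, and hence $m_{k,n},b_n=O(n^{-a})$. It also implies $\Loc(a')$ for $a'<a$. We first prove $\Loc(a)$ for small $a$, and then improve the exponent by means of a quadratic expansion.

We use three standard facts.
\begin{itemize}
\item[(F1)] $F(\xi_i)=\tO(1)$, by the Borel--Cantelli lemma.
\item[(F2)] If $U_i\ge0$ is adapted and $\E[U_i|\cF_{i-1}]$ is negligible, then so is $U_i$. Indeed, $\sum_ii^pU_i$ converges a.s.\ on the event where $\sum_ii^p\E[U_i|\cF_{i-1}]$ does.
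\item[(F3)] If $h_i=\tO(i^{-\beta})$ is adapted, $0\le\beta<\frac12$, and $\eta(\xi_i)$ is centered and square integrable, then $\sum_{i\le n}h_{i-1}\eta(\xi_i)=\tO(n^{1/2-\beta})$. Indeed, the series $\sum_ii^{\beta-1/2-\epsilon}h_{i-1}\eta(\xi_i)$ has a.s.\ summable conditional variances. It therefore converges a.s., and Kronecker's lemma applies.
\end{itemize}
In particular, $S_n=\tO(n^{1/2})$.

\subsubsection{Initial Localization}
Let $\phi_0$ be the centered version of $\bar s\,\mathbf 1\{|\bar s|\le M\}$. For large $M$, the matrix $\E[\phi_0\bar s^\T]$ is close to $J$ and hence nonsingular. By \eqref{eq:regular}, $\E[\bar r(\theta)\phi_0]=\E[\phi_0\bar s^\T]\theta+o(|\theta|)$, which has norm at least $c|\theta|$ on some ball $\{|\theta|<\epsilon\}$. Appending a function that detects $\{|\theta|\ge\epsilon\}$, we obtain a bounded centered $\phi$ with $|\E[\bar r(\theta)\phi]|\ge c\min\{|\theta|,1\}$ on $\Theta$.

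Apply Lemma~\ref{lem:test} with $t=cn^{-a}$, and the Borel--Cantelli lemma. For each $a\in(0,\frac12)$, a.s.\ for all large $n$,
\begin{equation}\label{eq:tail}
\int_{\Theta\setminus\cB_n}(1+|\theta|^2)Z_n(\theta)w_0(\theta)\,d\theta\le C\exp(-cn^{1-2a}).
\end{equation}
Near zero, $\rho^{(\GA)}(\theta)\le C|\theta|^2$ and $w_0(\theta)\ge c$. So Lemma~\ref{lem:norm} applies with $p=d/2$ and gives $\Delta_n=\tO(n^{1/2})$. By \eqref{eq:dominate} and \eqref{eq:tail}, $\Loc(a)$ holds for all $a<\frac14$.

\subsubsection{Quadratic Expansion}
The next lemma accounts for the effect of the normalizers.

\begin{lemma}\label{lem:quad}
Suppose that $\Loc(a)$ holds. Then, uniformly on $\cB_n$, we have $\mu_{k,n}/w_n=1+\tO(n^{-a})$ and
\begin{equation}\label{eq:quad}
\log w_n(\theta)=\kappa_n-\tfrac n2|\theta-\hat\theta_n|^2+E_n(\theta),
\end{equation}
where $\kappa_n$ does not depend on $\theta$. The error $\|E_n\|\triangleq\sup_{\cB_n}|E_n|$ is $\tO(n^{1-3a})$ if $a\le\frac13$, and tends to zero a.s.\ if $a>\frac13$.
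\end{lemma}
\begin{proof}
Lemma~\ref{lem:step} applies to $x_i=\log\mu_i(\theta)$ and $y_i=\log r_i(\theta)-\log q_i$. Shrink $\cB$ so that the log-priors are bounded on it. For each fixed $i$, the functions $x_i$ and $y_i$ are then bounded on $\cB$ and continuous at zero. Estimates with index $i$ below are uniform on $\cB_i$. Since these balls decrease, the estimates remain valid on $\cB_n$ for $n\ge i$.

By Taylor's theorem and (F1), uniformly on $\cB_{i-1}$,
\begin{equation}\label{eq:taylor}
\log r_{k,i}=\theta^\T s_{k,i}+\tfrac12\theta^\T H_{k,i}\theta+\tO(i^{-3a}),\qquad r_{k,i}=1+\theta^\T s_{k,i}+\tO(i^{-2a}).
\end{equation}
The part of the integral $q_{k,i}$ outside $\cB_{i-1}$ has conditional mean $\mu_{k,i-1}(\Theta\setminus\cB_{i-1})$. It is negligible by $\Loc(a)$ and (F2). Integrating \eqref{eq:taylor} over $\cB_{i-1}$ and using $\Loc(a)$ again, we find $q_{k,i}=1+s_{k,i}^\T m_{k,i-1}+\tO(i^{-2a})$. Therefore
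\begin{equation}\label{eq:y}
y_{k,i}=s_{k,i}^\T(\theta-m_{k,i-1})+\tO(i^{-2a})=\tO(i^{-a}).
\end{equation}
By \eqref{eq:osc}, $\osc(x_i)$ and $\sigma_i$ are $\tO(i^{-a})$. This proves the claim on $\mu_{k,i}/w_i$. It follows that
\begin{equation}\label{eq:consensus}
m_{k,i}-b_i=\int\theta\,(\mu_{k,i}-w_i)\,d\theta=\tO(i^{-2a}).
\end{equation}

Introduce the affine functions of $\theta$
\[
\hat y_{k,i}\triangleq s_{k,i}^\T(\theta-b_{i-1}),\qquad\hat x_i\triangleq\sum_{j=1}^iQ^{i-j+1}\hat y_j .
\]
The function $\hat x_i$ is $\cF_i$-measurable, with slope $\tO(1)$ and intercept $\tO(i^{-a})$. By \eqref{eq:y} and \eqref{eq:consensus}, $y_i=\hat y_i+\tO(i^{-2a})$. By \eqref{eq:first}, the centered vector $\tilde x_i=x_i-(\pi^\T x_i)\one$ obeys $\tilde x_i=Q(\tilde x_{i-1}+\hat y_i)+\tO(i^{-2a})$. The powers of $Q$ decay geometrically, so $\tilde x_i=\hat x_i+\tO(i^{-2a})$. Substitution in \eqref{eq:second} gives
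\begin{align}
\log\frac{w_i(\theta)}{w_{i-1}(\theta)}={}&-\pi^\T\log q_i+\theta^\T\bar s_i+\tfrac12\theta^\T\bar H_i\theta+\tfrac12(\theta-b_{i-1})^\T\Gamma_i(\theta-b_{i-1})\notag\\
&+\Cov_\pi(\hat x_{i-1},\hat y_i)+e_i(\theta),\label{eq:increment}
\end{align}
with $\sup_{\cB_i}|e_i|=\tO(i^{-3a})$. Here $\bar H_i=\sum_k\pi_kH_{k,i}$ has mean $-I$, and $\Gamma_i=\sum_k\pi_k(s_{k,i}-\bar s_i)(s_{k,i}-\bar s_i)^\T$ has mean $\Gamma$. We take \eqref{eq:increment} as the definition of $e_i$ on $\cB$ for all $i\ge1$. Each $e_i$ is then bounded on $\cB$ and continuous at zero.

Consider the quadratic polynomial in $\theta$
\[
\tfrac12\theta^\T(\bar H_i+I)\theta+\tfrac12(\theta-b_{i-1})^\T(\Gamma_i-\Gamma)(\theta-b_{i-1})+\Cov_\pi(\hat x_{i-1},\hat y_i).
\]
Each of its nonconstant coefficients is a finite sum of terms $h_{i-1}\eta(\xi_i)$ as in (F3), where $\eta(\xi_i)$ is an entry of $\bar H_i+I$, $\Gamma_i-\Gamma$ or some $s_{k,i}$. We have $h_i=\tO(1)$ in degree two and $h_i=\tO(i^{-a})$ in degree one. On $\cB_n$, the sum of these polynomials over $i\le n$ is thus a constant plus $\tO(n^{1/2-2a})$.

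Apart from the $e_i$, and up to constants in $\theta$, the rest of \eqref{eq:increment} sums to
\[
\theta^\T(S_n-\Gamma T_n)-\tfrac n2\theta^\T(I-\Gamma)\theta=n\theta^\T\hat\theta_n-\tfrac n2|\theta|^2 .
\]
Hence \eqref{eq:quad} holds with
\[
E_n(\theta)=\log\frac{w_0(\theta)}{w_0(0)}+\sum_{i=1}^n\big(e_i(\theta)-e_i(0)\big)+\tO(n^{1/2-2a}).
\]
For $a\le\frac13$, this is $\tO(n^{1-3a})$. For $a>\frac13$, the first and last terms tend to zero uniformly on $\cB_n$. The bounds on the $e_i$ are then summable, and $\sup_{\cB_n}|e_i-e_i(0)|\to0$ for each fixed $i$. The sum therefore tends to zero by dominated convergence.
\end{proof}

\subsubsection{Improving the Localization}
Let $a^*\in[\frac14,\frac12]$ be the supremum of the exponents for which $\Loc$ holds. Fix $0<a<a^*$ and $0<\beta<\min\{\frac{3a}2,\frac12\}$. Since $\Loc$ holds for some exponent above $a$, \eqref{eq:center} gives $\hat\theta_n=o(n^{-a})$. So $\cB_n$ eventually contains the ball of radius $n^{-1/2}$ around $\hat\theta_n$. That ball has $w_n$-mass at most one, and \eqref{eq:quad} yields $e^{\kappa_n}\le Cn^{d/2}e^{\|E_n\|}$. Consequently,
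\[
w_n\big(\cB_n\cap\{|\theta-\hat\theta_n|>n^{-\beta}\}\big)\le Cn^{d/2}\exp\big(2\|E_n\|-\tfrac12n^{1-2\beta}\big).
\]
This is negligible because $1-2\beta>\max\{1-3a,0\}$. Together with $\Loc(a)$, it shows that
\begin{equation}\label{eq:around}
\int_{|\theta-\hat\theta_n|>n^{-\beta}}(1+|\theta|^2)\,w_n\,d\theta\ \text{ is negligible},\qquad b_n-\hat\theta_n=O(n^{-\beta}).
\end{equation}
It remains to locate $\hat\theta_n$. By \eqref{eq:center},
\[
T_{n+1}=\Big(\mathrm{Id}-\frac\Gamma n\Big)T_n+\frac{S_n}n+(b_n-\hat\theta_n).
\]
Since $\Gamma\succeq0$, the matrix in parentheses has norm at most one for large $n$. The last two terms are $O(n^{-\beta})$. Hence $T_n=O(n^{1-\beta})$ and $\hat\theta_n=O(n^{-\beta})$. By \eqref{eq:around}, $\Loc(\beta')$ holds for every $\beta'<\beta$.

We have shown that $a^*\ge\min\{\frac{3a^*}2,\frac12\}$, which forces $a^*=\frac12$. In particular, $\hat\theta_n=\tO(n^{-1/2})$.

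\subsubsection{Proof of Part (a)}
Take $a=\frac25$, and let $f_n$ be the density of $\mathsf N(\hat\theta_n,\mathrm{Id}/n)$. By Lemma~\ref{lem:quad}, the ratio $\mu_{k,n}/f_n$ equals a factor free of $\theta$ times $1+o(1)$, uniformly on $\cB_n$. Outside $\cB_n$, both densities have negligible integrals against $1+|\theta|^2$. The factor must therefore tend to one. Extending $\mu_{k,n}$ by zero outside $\Theta$, we obtain
\begin{equation}\label{eq:weighted}
\int_{\R^d}\big(1+n|\theta-\hat\theta_n|^2\big)\,|\mu_{k,n}-f_n|\,d\theta\to0\quad\text{a.s.}
\end{equation}
It follows that
\begin{equation}\label{eq:mean}
m_{k,n}=\hat\theta_n+o(n^{-1/2}),\qquad b_n=\hat\theta_n+o(n^{-1/2}),\qquad n\Sigma_{k,n}\to\mathrm{Id}\quad\text{a.s.}
\end{equation}
Relations \eqref{eq:weighted} and \eqref{eq:mean} prove the almost sure claims in (a).

For the limit law, let $u_n=n\hat\theta_n$. By \eqref{eq:center} and \eqref{eq:mean},
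\[
u_{n+1}=u_n+\bar s_{n+1}-\Gamma b_n=\Big(\mathrm{Id}-\frac\Gamma n\Big)u_n+\bar s_{n+1}+o(n^{-1/2}).
\]
Fix an integer $n_0>\|\Gamma\|$, and let $W_{i,n}=\prod_{t=i}^{n-1}(\mathrm{Id}-\Gamma/t)$ for $n_0\le i\le n$. This matrix is diagonal. Its $j$th entry lies in $[0,1]$ and equals $(i/n)^{[\Gamma]_{jj}}(1+O(1/i))$, uniformly in $n$. Thus
\[
u_n=\sum_{i=n_0+1}^nW_{i,n}\bar s_i+o(\sqrt n)\quad\text{a.s.},\qquad\frac1n\sum_{i=n_0+1}^nW_{i,n}^2\to(\mathrm{Id}+2\Gamma)^{-1}.
\]
The $\bar s_i$ are i.i.d.\ and centered with covariance $\mathrm{Id}$, and the weights are deterministic and bounded. The Lindeberg--Feller theorem gives $\sqrt n\,\hat\theta_n\Rightarrow\mathsf N(0,(\mathrm{Id}+2\Gamma)^{-1})$. Since $J+2\Gamma=2I-J$, \eqref{eq:cltAA} follows from \eqref{eq:mean}.

\subsubsection{Proof of Part (b)}
The GA belief of agent $k$ is proportional to the $k$th entry of
\[
\tilde\mu_n\triangleq\exp\Big(P^n\log\mu_0+\sum_{j=1}^nP^{n-j+1}\log r_j\Big).
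\]
Repeated use of the inequality of arithmetic and geometric means gives $\tilde\mu_{k,n}\le[Y_n\mu_0]_k\le\pi_{\min}^{-2}Z_nw_0$. Take $a=\frac25$. By \eqref{eq:tail}, the integral of $(1+|\theta|^2)\tilde\mu_{k,n}$ outside $\cB_n$ is negligible.

On $\cB_n$, write $P^j=\one\pi^\T+Q^j$. The terms containing $Q$ contribute $\tO(n^{-a})$. By \eqref{eq:taylor}, (F3) and continuity of the priors, uniformly on $\cB_n$,
\[
\log\tilde\mu_{k,n}(\theta)=\pi^\T\log\mu_0(0)+\theta^\T S_n-\tfrac n2\theta^\T I\theta+o(1).
\]
Here the cubic remainders add up to at most $C|\theta|^3\sum_{j\le n}F(\xi_j)=O(n^{1-3a})$, and the fluctuation of the Hessians contributes $\tO(n^{1/2-2a})$.

The function $\theta^\T S_n-\frac n2\theta^\T I\theta$ attains its nonnegative maximum at $I^{-1}S_n/n=\tO(n^{-1/2})$. So $\tilde\mu_{k,n}$ eventually has mass at least $cn^{-d/2}$, and its tail stays negligible after normalization. The argument for \eqref{eq:weighted} and \eqref{eq:mean} now applies with $\mathsf N(I^{-1}S_n/n,(nI)^{-1})$ in place of $f_n$. It gives the almost sure claims in (b), together with
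\begin{equation}\label{eq:GAmean}
m_{k,n}^{(\GA)}=I^{-1}S_n/n+o(n^{-1/2})\quad\text{a.s.}
\end{equation}
The central limit theorem for $S_n$ yields \eqref{eq:cltGA}.

\subsubsection{Proof of Part (c)}
By \eqref{eq:mean}, $\sum_{j<n}m^{(\AA)}_{k,j}=T_n+o(\sqrt n)$. Hence, by \eqref{eq:center},
\[
Jm_{k,n}^{(\AA)}+\Gamma\,\frac1n\sum_{j=0}^{n-1}m_{k,j}^{(\AA)}=\hat\theta_n+\frac{\Gamma T_n}n+o(n^{-1/2})=\frac{S_n}n+o(n^{-1/2}).
\]
Comparison with \eqref{eq:GAmean} proves \eqref{eq:repair}. \hfill$\blacksquare$

\end{document}
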